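# Beyond the First Solution: Tight Cubic Bounds for the Prolog Cut over Opaque Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

The Prolog cut gives a program the first solution of a goal. The cost of reaching the other solutions is determined here for the language of Andrews (2003), which has unification, negation and cut, but no side effects and no order on terms. The solutions come from a table of facts whose keys are constants not mentioned in the program or goal. It is shown that a computation of $t$ steps on a unary table keeps its result when all but the first $O(t^{1/3})$ facts are removed, even if cuts may occur inside disjunctions. Counting $n$ facts, listing them, and finding the last one therefore take $\Theta(n^3)$ steps, a bound attained by Andrews' "firm cut". When the facts carry labels, every regular property of the label sequence costs $O(n)$, $\Theta(n^2)$ or $\Theta(n^3)$ steps, and the three cases are characterized.

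It is also shown that Andrews' completion of programs cannot be extended to cuts inside disjunctions by any translation which is independent of the predicates called. On tables such a translation can exist, but may have to cube the running time. Closed forms of these cuts, and of an all-solutions construct, avoid the cubic costs and preserve the witness properties.

## 1 Introduction

Prolog programmers use three kinds of construct to control how many solutions of a goal they receive. A cut after the goal keeps the first solution. A cut inside a disjunction keeps the solutions up to the first one which passes a test. An all-solutions predicate such as `findall` or `bagof` gathers them into a list.

Andrews (2003) gives a theory of the first kind. He shows that cuts at the top level of clauses can be absorbed into a single connective, *if*, which commits to a first solution. He then imposes a mode restriction on *if*, obtaining *firm cut*. The resulting system has the *witness properties*: a goal which succeeds has a ground instance which succeeds, and all ground instances of a failing goal fail. He sets aside cuts inside disjunctions, and asks whether `bagof` can be given a form with the witness properties.

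It is natural to hope that the theory already covers the other two constructs, because both can be imitated on distinct ground solutions. One repeatedly asks for the first solution not yet seen. This familiar loop takes about $n^3$ steps for $n$ solutions, and it looks wasteful. We show that, when the solutions can only be unified with one another, no program does better.

### 1.1 Beyond the First Solution

Consider the table of facts
$$r(c_1).\quad r(c_2).\quad\ldots\quad r(c_n).$$
The $c_i$ are distinct constants which do not occur in the program or the goal. The program is otherwise arbitrary. It may build any terms, keep many calls to $r$ open at once, and use unsound negation and hard cut, also inside disjunctions. Each unification costs one step, and the table is perfectly indexed.

Our main result implies that

> if the result of a goal on this table differs from its result on the first $k-1$ facts, where $k\le n$, then the computation has at least $(k-2)^3/108$ steps.

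The bound has two sources. First, a call to $r$ can move to its next fact only by backtracking, which erases what was learned about the previous fact. The program must therefore call $r$ about $k$ times. Second, a call has no memory of how far it has come. It must recognize each fact that it wishes to pass over, and a unification can single out only one constant. Such a call costs about $k^2$ steps. The work lies in proving this for arbitrarily nested calls without counting a step twice.

Firm cut attains the bound, so lifting Andrews' mode restriction gains nothing for these tasks. His completion theorem also reaches its limit at cuts inside disjunctions. We exhibit a one-clause predicate with such a cut which has no equivalent in his syntax, if the replacement must work for every definition of the predicate it calls.

### 1.2 This Paper

Section 2 reviews related work. Sections 3 and 4 give the syntax and an operational semantics in which steps can be counted. Section 5 proves the lower bound, and Section 6 uses it to classify the regular properties of labelled tables. Section 7 treats cuts inside disjunctions. Section 8 gives forms of the two missing constructs which preserve the witness properties, and Section 9 concludes. The proofs of three lemmas are in Appendix A.

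## 2 Background and Related Work

The related work falls into three groups.

### 2.1 Cut and Completed Forms

Billaud (1990) describes cut by saving and restoring a backtrack stack, and our machine is of this kind. O'Keefe (1985) discusses the difficulties which cuts inside disjunctions cause for source transformations. The completed form of Andrews (2003) and the cut-normal form of Kriener and King (2011) are both defined for programs without such cuts.

The closest work to Section 7 is that of Porto (2011). He observes that if-then-else is not enough for stopping a goal after several solutions, introduces an *until* construct for this purpose, and uses it to interpret the Prolog cut. Our example is an instance of *until*. We know of no earlier impossibility proof or cost bound for its elimination.

### 2.2 All-Solutions Predicates

Warren (1982) argues that set formation is a real extension of Prolog. The cubic collecting loop is folklore. Ueda (1986) and Mariën and Demoen (1993) avoid all-solutions predicates by transforming the program whose solutions are wanted. Our bounds do not apply to such transformations, which could simply turn the table into a list. They apply to a program which is written independently of the table and reaches it through calls.

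### 2.3 Lower Bounds for Language Features

Section 7 uses a notion of local translation in the spirit of Felleisen (1991). Pippenger (1997) proves that pure Lisp can be slower than Lisp with assignment by a logarithmic factor, for on-line computations on atomic symbols. Our assumption on keys resembles his assumption on symbols. Hillerström, Lindley and Longley (2020) separate two functional languages by a generic counting problem, with costs $O(2^n)$ and $\Omega(n2^n)$. In both works the proved gap is logarithmic in the running time. Here the running time is cubed.

The idea of bounding a computation by the input positions on which it depends comes from decision tree complexity (see Nisan 1991). The automata which mark the boundary of the cubic case in Section 6 are those of the $\mathcal R$-trivial languages (Brzozowski and Fich 1980).

## 3 Notation and Syntax of Programs and Tables

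The formulas of Andrews' language are
$$G ::= s=t \mid p(\vec t\,) \mid G \mathbin{\&} G \mid G\vee G \mid \neg G \mid \exists x\,G \mid \mathit{if}[\vec x](G,G).$$
The formula $\mathit{if}[\vec x](B,C)$ binds $\vec x$. It fails if $B$ fails, and otherwise continues with $C$ under the first solution of $B$. We write $\mathit{false}$ for $0=1$.

A program is in *completed form* if each predicate has one clause $p(\vec x)\leftarrow B$, where $B$ is a formula whose free variables are among the distinct variables $\vec x$. Andrews' completion theorem says that a program whose cuts all occur at the top level of clause bodies can be put in completed form without changing the result of any goal. His algorithm treats each predicate separately.

We distinguish three classes of programs.

- A *top-level program* is a program in completed form, run without mode checks. This is Andrews' liberal semantics, which corresponds to hard cut.
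- A top-level program is *firm*, for the goals under discussion, if $\neg B$ is selected only when $B$ has no free variables, and $\mathit{if}[\vec x](B,C)$ only when $\exists\vec x\,B$ has none. These are the checks of Andrews' conservative semantics, which *flounders* when they are violated.
- An *extended program* may also use the cut $!$ as a formula under $\&$, $\vee$ and $\exists$.

Fix a finite set $\Sigma$ of constants, called *labels*. The *keys* $c_1,c_2,\ldots$ are further distinct constants. **Keys never occur in the program or in the initial goal.** The *table* of a word $w\in\Sigma^n$ is the sequence of facts
$$r(c_1,w_1).\quad\ldots\quad r(c_n,w_n).$$
The program may call $r$, but does not define it. A *subtable* is obtained by deleting facts, and we identify it with its set of keys.

The *rank* of $c_k$ is the number of $i\le k$ with $w_i=w_k$. When there is only one label we omit it, and write $T_n$ for the table $r(c_1),\ldots,r(c_n)$. In $T_n$ the rank of $c_k$ is $k$.

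## 4 The Operational Semantics

In this section we define the machine whose steps we count, and name the parts of a run which the proofs use.

### 4.1 The Rules

A *state* is a pair $\langle\alpha;\Gamma\rangle$. Here $\alpha$ is a goal stack or the word $\mathit{fail}$, and $\Gamma$ is a stack of *frames*, growing to the right. A frame $\mathit{alt}(\alpha)$ records an untried alternative. A frame $\mathit{scan}(A,\alpha,c)$ records a call $A$ to the table, the goals $\alpha$ which follow it, and a *marker* $c$. The marker is the last key tried, or $\bot$ if none has been tried.

In the rules below, $h$ is the number of frames in $\Gamma$. Primes indicate that the bound variables have been renamed apart.

| Rule | State | Next state |
|---|---|---|
| Unif | $\langle s=t,\alpha;\Gamma\rangle$ | $\langle\alpha\sigma;\Gamma\rangle$ for an mgu $\sigma$, or $\langle\mathit{fail};\Gamma\rangle$ if there is none |
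| Conj | $\langle B\mathbin{\&}C,\alpha;\Gamma\rangle$ | $\langle B,C,\alpha;\Gamma\rangle$ |
| Disj | $\langle B\vee C,\alpha;\Gamma\rangle$ | $\langle B,\alpha;\Gamma\cdot\mathit{alt}(C,\alpha)\rangle$ |
| Exists | $\langle\exists x\,B,\alpha;\Gamma\rangle$ | $\langle B',\alpha;\Gamma\rangle$ |
| Pred | $\langle p(\vec t\,),\alpha;\Gamma\rangle$ | $\langle B[\vec x:=\vec t\,],\alpha;\Gamma\rangle$ for the clause $p(\vec x)\leftarrow B$, with each $!$ of $B$ replaced by $!_h$ |
| Not | $\langle\neg B,\alpha;\Gamma\rangle$ | $\langle B,!_h,\mathit{false},\alpha;\Gamma\cdot\mathit{alt}(\alpha)\rangle$ |
| If | $\langle\mathit{if}[\vec x](B,C),\alpha;\Gamma\rangle$ | $\langle B',!_h,C',\alpha;\Gamma\rangle$ |
| Cut | $\langle !_i,\alpha;\Gamma\rangle$ | $\langle\alpha;\text{the bottom }i\text{ frames of }\Gamma\rangle$ |
| Retry | $\langle\mathit{fail};\Gamma\cdot\mathit{alt}(\alpha)\rangle$ | $\langle\alpha;\Gamma\rangle$ |
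| Lookup | $\langle r(s,u),\alpha;\Gamma\rangle$, $s$ not a variable | $\langle u=w_i,\alpha;\Gamma\rangle$ if $s$ is a key $c_i$ of the table, otherwise $\langle\mathit{fail};\Gamma\rangle$ |
| Open | $\langle r(x,u),\alpha;\Gamma\rangle$, $x$ a variable | $\langle\mathit{fail};\Gamma\cdot\mathit{scan}(r(x,u),\alpha,\bot)\rangle$ |
| Next | $\langle\mathit{fail};\Gamma\cdot\mathit{scan}(A,\alpha,c)\rangle$ | $\langle\alpha\sigma;\Gamma\cdot\mathit{scan}(A,\alpha,d)\rangle$ if the first fact after $c$ to unify with $A$ has key $d$ and mgu $\sigma$, or $\langle\mathit{fail};\Gamma\rangle$ if there is none |

The *run* of a goal $G$ with free variables $\vec x$ starts from $\langle G,\mathit{ans}(\vec x);\epsilon\rangle$. It halts at $\langle\mathit{ans}(\vec t\,);\Gamma\rangle$ with *result* $\vec t$, or at $\langle\mathit{fail};\epsilon\rangle$ with result $\mathit{fail}$. We ignore the choice of names for new variables. Renaming the keys bijectively merely renames the run.

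For a top-level program, the run traverses Andrews' computation tree, taking a bounded number of steps per judgement and skipping facts which do not match. Our lower bounds thus apply, up to a constant factor, to the size of his computations. Our upper bounds do not rely on the skipping.

### 4.2 Scans and Trials

Each use of Open begins a *scan*. The scan *visits* a key $d$ when Next moves its marker to $d$. The *trial* at $d$ is the part of the run which starts in the state just after this visit. It ends as soon as one of two things happens.

- The trial *returns*: the goal stack is $\mathit{fail}$, and the frame of the scan is on top.
- The trial *commits*: a cut removes that frame, or the run halts.

A trial is *fresh* if its key does not occur anywhere in the state in which its scan was opened. A trial is *inside* a trial $\tau$ if its scan was opened during $\tau$.

We use three observations. The first two hold because the frames form a stack. The third holds because whether a fact unifies with $r(x,u)$ depends only on its label.

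- **(O1)** A scan opened during $\tau$ makes all its visits and trials during $\tau$. Two distinct trials share a step only if one is inside the other.
- **(O2)** During $\tau$, Next is applied only to scans opened during $\tau$. If $\tau$ returns, its last state differs from the state before its visit only in the top marker.
- **(O3)** A scan which visits a key has already visited every earlier key with the same label, and those trials have returned.

### 4.3 Example

Let $m$ be the usual list membership predicate. The collecting loop is the firm program
$$\begin{aligned}\mathit{collect}(l,z)\leftarrow{}&\mathit{if}[x]\big(r(x)\mathbin{\&}\neg m(x,l),\ \mathit{collect}([x|l],z)\big)\\ &\vee\ \big(\neg\exists x(r(x)\mathbin{\&}\neg m(x,l))\mathbin{\&}z=l\big).\end{aligned}$$

Consider the run of $\mathit{collect}([\,],z)$ on $T_n$. Round $k$ opens a scan whose first $k-1$ trials return after $O(k)$ steps each. Its trial at $c_k$ is fresh and commits. The first $k$ keys are thus collected in $O(k^3)$ steps, and all of them in $O(n^3)$. Later backtracking repeats each scan at most once. The same loop collects a labelled table.

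## 5 The Cubic Lower Bound

We first show that a fact can be deleted unless some fresh trial commits to it. We then show that reaching such a trial is expensive. The Support Theorem combines these two lemmas, and the cubic bounds follow from it.

### 5.1 Deleting Facts

**Lemma 1 (Deletion).** *Let $\pi$ be a halting run or a returning trial, and let $X$ be a set of keys absent from its first state. Suppose that every fresh trial within $\pi$ at a key of $X$ returns. Remove the states of all these trials from $\pi$.*

*What remains is a run, or a trial, over the table without the facts of $X$. It has the same first and last states as $\pi$, and none of its states contains a key of $X$. Each remaining trial keeps its key, its freshness, and the way it ends.*

*Proof.* See Appendix A. ∎

### 5.2 Passing over Facts

The trials of a scan at keys with the same label start in states which differ only in the key. The next lemma says that they can be told apart only one at a time.

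**Lemma 2 (Passing).** *Let $L\ge1$. Let $\tau$ be a fresh trial, at a key of rank greater than $2L$, which does not return within $L$ steps. Consider the $L$ trials of the same scan at the keys with the same label and ranks $L+1,\ldots,2L$. The $i$th shortest of them has at least $i$ steps.*

*Proof.* See Appendix A. ∎

### 5.3 The Support of a Run

**Theorem 3 (Support).** *Suppose that a run of an extended program on a table halts after $t$ steps. Let $L\ge1$ be an integer, and let $E$ be the set of keys of rank at most $2L$. There is a set of keys $D\supseteq E$ with the following properties.*

1. *The goal has the same result on every subtable containing $D$. Moreover, $D$ contains every key which occurs in a state of the run with no scan frame.*
2. *$|D\setminus E|\le 4t/L^2$.*
3. *If $c_k\in D\setminus E$, and $c_j$ is the preceding key with the same label, then $D$ contains one of $c_j,\ldots,c_{k-1}$.*

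*Proof.* Consider the fresh trials at keys outside $E$. Call such a trial a *discovery* if it commits. Call it *active* if it is a discovery or has a discovery inside it. When we pass to subtables, these words will refer to the same set $E$. Let $D$ consist of $E$ and the keys of all active trials.

(1) Let $X$ be any set of keys disjoint from $D$. A fresh trial at a key of $X$ is not active, so it returns. By Lemma 1, deleting $X$ preserves the result. A state with no scan frame belongs to no returning trial. It therefore survives the deletion, and so contains no key of $X$.

(2) Let $N$ be the number of scans which have an active trial. We first show that there are at most $2N$ active trials.

At most $N$ of them commit, since a scan has at most one committing trial. If an active trial $\tau$ returns, it has an active trial inside it. Choose an outermost one, and assign its scan to $\tau$. We can recover $\tau$ from this scan, as the innermost active trial during which the scan was opened. So at most $N$ active trials return, and $|D\setminus E|\le2N$.

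No active trial returns within $L$ steps. Either it commits, or a scan opened during it reaches a key of rank greater than $2L$, which takes more than $2L$ visits by (O3). Lemma 2 therefore applies to each of the $N$ scans. Charge the scan with the first $L$ steps of each of the $L$ trials named in that lemma, or with the whole trial if it is shorter. The scan is charged at least $1+2+\cdots+L\ge L^2/2$ steps.

No step is charged twice. By (O1), it suffices to consider a charged trial $\tau'$ inside a charged trial $\tau$. The key of $\tau'$ has rank greater than $L$. Its scan is opened during $\tau$ and makes more than $L$ visits before $\tau'$ starts. Hence $\tau'$ starts after the charged steps of $\tau$.

It follows that $t\ge NL^2/2$, which gives (2).

(3) Let $\tau_k$ be an active trial at $c_k$, and let $S$ be the state in which its scan was opened. Suppose that none of $c_j,\ldots,c_{k-1}$ is in $D$.

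Apply Lemma 1 to the whole run, deleting all keys outside $D$. The fresh trials at those keys are not active, so no active trial is inside any of them. Thus $S$, $\tau_k$ and all discoveries survive. This has two consequences. All keys of $S$ lie in $D\setminus\{c_k\}$, and over the subtable $D$ the trial at $c_k$ is still active.

Return to the original run. By (O3), the same scan has a returning trial $\tau_j$ at $c_j$. It is fresh, since $c_j$ does not occur in $S$. As $c_j\notin D$, it is not active, so it has no discovery inside it. Put
$$D'=(D\setminus\{c_k\})\cup\{c_j\}.$$
This set contains $E$ and all keys of the first state of $\tau_j$. Lemma 1 therefore applies to $\tau_j$, with all keys outside $D'$ deleted. Over the subtable $D'$, the trial at $c_j$ returns and has no discovery inside it.

Now rename $c_k$ to $c_j$. The two keys have the same label, and no key of $D$ lies between them, so the renaming turns the subtable $D$ into the subtable $D'$. It fixes $S$ and $E$, and both keys lie outside $E$. It therefore turns the active trial at $c_k$ over $D$ into an active trial at $c_j$ over $D'$. This is a contradiction. ∎

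### 5.4 Results for Unary Tables

**Theorem 4 (Cube-Root Horizon).** *Suppose that a run of an extended program on $T_n$ halts after $t$ steps. Then for some $d\le3(4t)^{1/3}+2$, the goal has the same result on every subtable containing the first $d$ facts. In particular, if $k\le n$ and the goal does not have that result on $T_{k-1}$, then*
$$t\ge\frac{(k-2)^3}{108}.$$

*Proof.* Apply Theorem 3 with $L=\lceil(4t)^{1/3}\rceil$. The set $E$ is an initial segment of the table. With one label, property (3) says that $c_k\in D\setminus E$ implies $c_{k-1}\in D$. So $D$ is also an initial segment, and its size $d$ satisfies
$$d\le2L+4t/L^2\le3(4t)^{1/3}+2.$$
If the goal does not have the same result on $T_{k-1}$, then $d\ge k$. ∎

The constant is absolute, so the program and the goal may even depend on $n$ and $k$.

**Corollary 5 (Optimality of the Collecting Loop).** *An extended program which is correct on all unary tables needs $\Omega(n^3)$ steps on $T_n$ to list the keys, to count them, to decide the parity of their number, or to return the last one. It needs $\Omega(k^3)$ steps to return the $k$th key. Firm programs attain all these bounds.*

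*Proof.* In the first four tasks the results on $T_n$ and $T_{n-1}$ differ. In the fifth, the results on $T_n$ and $T_{k-1}$ differ. The upper bounds come from Section 4.3. ∎

### 5.5 Built-In Predicates

Theorem 3 remains true if `var` and `==` are added. Neither creates a key or changes a frame, and both commute with renaming. For Lemma 2, note that replacing a key $c$ by a key $d$ never affects `var`, and makes two different terms identical for at most one $d$.

An order on keys does change the exponent, but it cannot give linear time.

**Proposition 6 (Inspectable Keys).** *Add any deterministic built-in predicates which act only on the goal stack, do not consult the table, and introduce no keys absent from that stack. A goal which decides the parity of the number of facts on every subtable of $T_n$ takes at least $n(n+1)/2$ steps on $T_n$. Given a built-in total order on keys, a firm program can produce the sorted list of keys in $O(n^2)$ steps.*

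*Proof.* Lemma 1 still holds, with the same proof. Deleting any one fact changes the result, so for each $k$ some trial at $c_k$ commits. These trials belong to different scans, and the scan for $c_k$ makes $k$ visits.

For the upper bound, use *if* to find the first key lying strictly between two given bounds, which are initially absent. If there is one, recurse on the two intervals which it creates. There are $2n+1$ calls, each making at most two scans of cost $O(n)$. ∎

## 6 Finite-State Properties of Tables

We now ask what it costs to test a property of the sequence of labels. A goal *decides* $K\subseteq\Sigma^*$ if it succeeds on the table of $w$ when $w\in K$, and fails otherwise. Its *cost* is the greatest number of steps on a table of at most $n$ facts.

Call $K$ *rank-bounded* if, for some $k$, deleting an occurrence of a letter of rank greater than $k$ never changes membership in $K$.

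**Theorem 7 (Trichotomy).** *Let $K$ be a regular language with minimal deterministic automaton $M$. Exactly one of the following holds.*

1. *$K$ is rank-bounded, and can be decided at cost $O(n)$.*
2. *$K$ is not rank-bounded, $M$ has no cycle through two or more states, and the optimal cost is $\Theta(n^2)$.*
3. *$M$ has a cycle through two or more states, and the optimal cost is $\Theta(n^3)$.*

*The upper bounds are attained by firm programs. The lower bounds hold for all extended programs.*

For example, take $\Sigma=\{a,b\}$. Having at least five labels $a$ falls under (1). Being sorted, that is, belonging to $a^*b^*$, falls under (2). Ending with $a$ falls under (3).

*Proof.* We begin with the upper bounds. The cubic bound holds for every regular $K$: collect the table and run $M$ on the list.

Suppose that $K$ is rank-bounded, with bound $k$. Repeatedly select the first uncollected fact whose label has been collected fewer than $k$ times. This obtains the facts of rank at most $k$ in table order, in boundedly many rounds of cost $O(n)$. Their labels determine membership in $K$.

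Suppose that $M$ has no cycle through two or more states. It then changes state boundedly often on any word. For keys $x$ and $y$, the firm formula
$$\neg(x=y)\mathbin{\&}\mathit{if}[z,v]\big(r(z,v)\mathbin{\&}(z=x\vee z=y),\ z=y\big)$$
decides in $O(n)$ steps whether $y$ precedes $x$. Let $q$ be the current state, and $y$ the key at which it was entered. One *if* finds the first fact which follows $y$ and whose label takes $M$ out of $q$. This costs $O(n^2)$ steps. For the initial state the order test is omitted. Repeating the search finds the final state in $O(n^2)$ steps.

For the lower bounds, observe that if deleting one fact changes membership in $K$, then its key lies in the set $D$ of Theorem 3.

Suppose that $K$ is not rank-bounded. Then there are words $uaz$ and $uz$, exactly one of them in $K$, such that $u$ has more occurrences of $a$ than $M$ has states. Two prefixes of $u$ ending in $a$ reach the same state. Hence $u=u_1u_2u_3$, where $u_2$ contains $a$ and can be repeated without changing the state reached.

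In the table of $u_1u_2^mu_3az$, the key of the displayed $a$ has rank greater than $m$ and lies in $D$. With $L=\lfloor m/2\rfloor$, property (2) gives $t\ge L^2/4$. The table has $O(m)$ facts, so the cost is $\Omega(n^2)$.

Finally, suppose that $M$ has a cycle through two or more states. Choose a state $q$ and a word $v$, with first letter $a$, such that $qv=q$ and $qa\ne q$. Since $M$ is minimal, some word $u$ reaches $q$, and some word $z$ distinguishes $qa$ from $q$.

Consider the table of $uv^maz$, and put $L=\lfloor m/4\rfloor$. The key of the displayed $a$ lies in $D$. This key, and every key in the last $m-2L$ copies of $v$, has rank greater than $2L$. Each of them also has a key with the same label $|v|$ places earlier.

By property (3), we can walk backwards from the displayed $a$ through $D$, in steps of at most $|v|$ places, until we leave these copies. The walk meets every one of them. Hence $m-2L\le4t/L^2$, and the cost is $\Omega(n^3)$. This also shows that cases (1) and (3) exclude each other. ∎

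## 7 Cuts Inside Disjunctions

The preceding sections concern a single result, and for the tasks considered there, cuts inside disjunctions gave no advantage. They do matter when solutions must be passed one by one to a caller. Our example is the clause
$$\mathit{upto}(x)\leftarrow\exists y\,\big(r(x,y)\mathbin{\&}(y=a\vee(y=b\mathbin{\&}!))\big).$$
With labels $a$ and $b$, it yields the solutions of $r$ up to and including the first one labelled $b$.

### 7.1 No Local Completed Form

Andrews' completed form of a predicate is valid however the predicates it calls are defined. We show that $\mathit{upto}$ has no completed form with this property, even with auxiliary predicates and at any cost.

In this subsection only, $r$ is defined by facts which do not form a table. For a unary function symbol $f$, let
$$F_1=r(f(0),a),\qquad F_2=r(f(z),a),\qquad F_3=r(f(0),b),$$
and let $G$ be $\mathit{upto}(x)\mathbin{\&}x=f(1)$. With the clause above, $G$ succeeds on the facts $F_1,F_2,F_3$ and fails on the facts $F_1,F_3,F_2$.

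Let $U$ be a top-level program which does not define $r$ and does not mention $f$. Form three programs by adding facts to $U$:
$$P_0=U,F_1,F_3;\qquad P_1=U,F_1,F_2,F_3;\qquad P_2=U,F_1,F_3,F_2.$$

Here we use Andrews' computation trees. In these, the argument of $\neg$ and the first argument of *if* are solved as separate goal stacks. A disjunction, or a call to $r$, tries its branches in order, each together with the rest of the stack.

Call a goal stack *tame* if there is a set $Z$ of variables such that every argument of $f$ is $0$ or belongs to $Z$, and the variables of $Z$ occur nowhere else.

**Lemma 8 (Hidden Fact).** *If a tame goal stack has a result under $P_1$ or $P_2$, then it has the same result under $P_0$. All stacks in its computation are tame.*

*Proof.* See Appendix A. ∎

**Theorem 9 (No Local Completion).** *For any top-level program $U$ not defining $r$, and any $f$ not occurring in $U$, the goal $G$ cannot both succeed under $P_1$ and fail under $P_2$. Hence no top-level program replaces the clause for $\mathit{upto}$ correctly for all definitions of $r$, if these may use new function symbols.*

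*Proof.* Suppose otherwise. Among the stacks $(\alpha,\ t=f(1))$, with $\alpha$ and $t$ jointly tame, which succeed under $P_1$ and fail under $P_2$, choose one whose computation under $P_1$ is smallest. The sequence $\alpha$ is not empty, since the outcome of an equation does not depend on the program. We take cases on its first formula.

For an equation, a conjunction, an existential formula, or a call to a predicate of $U$, both computations continue with the same stack.

For a disjunction or a call to $r$, the two programs offer the same branches, possibly in a different order. Some branch succeeds under $P_1$, and every branch fails under $P_2$.

For a negation or an *if*, the separately solved stack is tame. By Lemma 8 its results under $P_1$ and $P_2$ agree. Both computations then continue with the same stack.

Each case gives a smaller counterexample, which is a contradiction. ∎

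### 7.2 The Cost on Tables

On tables, the answers of $\mathit{upto}(z)$ are reproduced by the goal $\mathit{up}([\,],z)$ of the firm program
$$\mathit{up}(l,z)\leftarrow\mathit{if}[x,y]\big(r(x,y)\mathbin{\&}\neg m(x,l),\ \ z=x\vee(y=a\mathbin{\&}\mathit{up}([x|l],z))\big).$$
We measure the cost of producing all answers by the run of $\mathit{upto}(x)\mathbin{\&}x=0$, which rejects each key in turn.

**Theorem 10 (Cubic Cost of Completion).** *Let $n\ge3$, and consider the table of $a^nb(ab)^{n^3}$. The original clause for $\mathit{upto}$ produces all its answers and then fails in $O(n)$ steps. Every top-level program which produces the same set of answers and then fails takes at least $\lfloor n/3\rfloor^3/4$ steps. A firm program takes $O(n^3)$ steps.*

*Proof.* The original clause makes $n+1$ trials of bounded length, the last of which commits. The program $\mathit{up}$ performs $n+1$ rounds of the collecting loop.

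Now take any top-level program with the stated behaviour, and let its run have $t$ steps. In such a program, a cut is executed only on finishing the argument of a negation or the first argument of an *if*. It removes only frames pushed since that construct was entered. All frames pushed while that argument was being solved are gone before the computation proceeds beyond it. Consequently, a frame which is present when an answer is delivered was pushed outside all such arguments, and no cut ever removes it.

Suppose that a scan frame is present when an answer is delivered. Since the run ends in failure, the scan visits all its matching facts. There are at least $n^3$ of them, so $t\ge n^3$.

Otherwise, each of $c_1,\ldots,c_n$ occurs in a state with no scan frame. Apply Theorem 3 with $L=\lfloor n/3\rfloor$. All these keys lie in $D$, and at least $L$ of them have rank greater than $2L$. Thus $L\le4t/L^2$. ∎

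## 8 Constructs with the Witness Properties

The costs above are not forced by the witness properties. Andrews' device of requiring a subgoal to be closed also accommodates the two missing constructs. This is a simple observation, but it answers his question about `bagof` for calls in which all variables of the subgoal are bound.

Add two formulas, $\mathit{all}[\vec x](B,s,z)$ and $\mathit{each}[\vec x](B,s,z)$, which bind $\vec x$ in the formula $B$ and the term $s$. They flounder if $B$ or $s$ has any other free variable when selected. Otherwise $B$ is run by itself, with its own stack of frames, and is backtracked after each answer. This separate run may use extended programs.

Let $s_1,s_2,\ldots$ be the resulting instances of $s$, with their variables $\vec y$ renamed apart. The new formulas unfold as follows.

- If the run ends after $k$ answers, *all* unfolds to $\exists\vec y\,(z=[s_1,\ldots,s_k])$.
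- The formula *each* unfolds to $\mathit{each}_1$. The formula $\mathit{each}_i$ unfolds to $\exists\vec y\,(z=s_i)\vee\mathit{each}_{i+1}$ if there is an $i$th answer, and to $\mathit{false}$ if the run ends earlier.

The separate run is advanced only as far as needed. Thus *all* lists a table in $O(n)$ steps, and *each* gives the $n+1$ answers of Theorem 10 in $O(n)$ steps.

**Proposition 11 (Witness Properties).** *The conservative semantics, extended with all and each, has both witness properties.*

*Proof.* Andrews derives the witness properties from two lemmas. The first says that if a stack $\alpha$ fails, then so does $\alpha\xi$, for every substitution $\xi$. The second says that if $\alpha$ succeeds, then so does $\alpha\xi$, whenever $\xi$ grounds a set of its free variables consistently with the answer. Both are proved by induction on the computation, so we need only check the new rules.

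Such a rule replaces a formula $H$ by a formula $H'$. Since the computation does not flounder, $\xi$ leaves $B$ and $s$ unchanged, and hence also the sequence $s_1,s_2,\ldots$. Therefore $H\xi$ unfolds to $H'\xi$, and the claim follows from the induction hypothesis. ∎

## 9 Conclusions

The main results are as follows. The cost bounds concern programs without side effects, run on tables whose keys they do not mention and can only unify.

- In $t$ steps, a program sees only the first $O(t^{1/3})$ facts of a unary table. The folklore collecting loop is optimal, and firm cut suffices to write it.
- Regular properties of a labelled table cost $O(n)$, $\Theta(n^2)$ or $\Theta(n^3)$ steps. The classification is the same for firm cut, hard cut, and cut inside disjunctions.
- The restriction to top-level cuts in Andrews' completion theorem is necessary for translations which are independent of the predicates called. Even on tables, eliminating one cut inside a disjunction can cube the running time.
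- Closed forms of the two missing constructs avoid these costs and keep the witness properties.

Several questions remain open.

- Does the cubic bound survive the addition of soft cut as a primitive? Soft cut alters a frame beneath a running scan, so (O2) no longer holds.
- Given an order on keys, can the facts be listed in table order, rather than sorted order, in $O(n^2)$ steps?
- Is there a useful form of `assert` which has the witness properties without being confined to a closed subgoal?

## Appendix A. Proofs of Results

### A.1 Deleting Facts

*Proof of Lemma 1.* We follow $\pi$ from its first state. We show that each retained state contains no key of $X$, and that one step over the smaller table leads to the next retained state.

No rule other than Next introduces a key, since the program contains none. Of these rules only Lookup consults the table, and it consults only the fact for a key already in the state. These steps are therefore the same over both tables.

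Consider a retained state $\langle\mathit{fail};\Gamma\cdot\mathit{scan}(A,\alpha,c)\rangle$ to which Next is applied. The scan was opened during $\pi$, by (O2) if $\pi$ is a trial. By (O1) it was opened in a retained state, which contains no key of $X$.

If the scan now visits a key of $X$, the trial is therefore fresh. It returns, and by (O2) it has changed nothing but the marker. This repeats until the scan either visits a key outside $X$ or runs out of facts. The state then reached is the next retained state. It is exactly the state which Next produces over the smaller table.

The first and last states of $\pi$ belong to none of the removed trials. A remaining trial keeps the state in which its scan was opened, its own first state, and the step which ends it. Its key, freshness and ending are thus unchanged. ∎

### A.2 Passing over Facts

We write $[c:=d]$ for the replacement of every occurrence of a constant $c$ by a constant $d$. We need the following property of unification.

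**Claim.** *If $s$ and $t$ have an mgu $\sigma$, then $s[c:=d]$ and $t[c:=d]$ have the mgu $\sigma[c:=d]$. If $s$ and $t$ do not unify, then $s[c:=d]$ and $t[c:=d]$ unify for at most one $d$.*

*Proof.* Replace $c$ by a new variable $v$, obtaining $s'$ and $t'$. Unifying $s[c:=d]$ with $t[c:=d]$ amounts to solving $s'=t'$ together with $v=d$. The original problem is the case $d=c$.

If $s'$ and $t'$ do not unify, none of these problems is solvable. Otherwise let $\mu$ be their mgu, which does not contain $c$. If $v\mu$ is a variable, we may choose $\mu$ so that $v\mu=v$. Substituting $d$ for $v$ in $\mu$ then gives the mgu for every $d$, including $c$. If $v\mu$ is not a variable, the problem is solvable only when $v\mu$ is $d$ itself. This holds for at most one $d$, and not for $c$. ∎

*Proof of Lemma 2.* Let $c$ be the key of $\tau$. Let $S_0,\ldots,S_\ell$ be the first states of $\tau$, where $\ell$ is the smaller of $L$ and the length of $\tau$. For each of the $L$ keys $d$ in the statement, let $\tau_d$ be the trial at $d$. By (O3), it exists and returns. Since $\tau$ is fresh and the labels agree, $\tau_d$ starts in the state $S_0[c:=d]$.

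We show that for each $i$ with $1\le i\le\ell$, the machine steps from $S_{i-1}[c:=d]$ to $S_i[c:=d]$ for all but at most one of these keys $d$. We take cases on the rule applied to $S_{i-1}$.

- For Unif, this is the Claim.
- For Lookup, it holds for every $d$, because $c$ and $d$ are keys of the table with the same label.
- For Next, the scan concerned was opened during $\tau$, by (O2). It has made at most $L$ visits by the end of this step. By (O3), every key it has visited has rank at most $L$, so neither its old marker nor the key now visited is $c$. The replacement does not change which facts match the call. The step therefore commutes with the replacement for every $d$.
- The other rules do not distinguish one key from another, so they also commute with the replacement.

Say that $d$ *departs* at the first step for which it is the exception. At most one key departs at each step.

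Until $d$ departs, $\tau_d$ copies the states of $\tau$. None of $S_0,\ldots,S_\ell$ is a state in which $\tau$ returns. If $\tau$ commits at $S_\ell$, then $d$ must have departed by then, since otherwise $\tau_d$ would commit too. Hence, if $\tau_d$ returns within $i\le L$ steps, $d$ departs within $i$ steps.

So at most $i-1$ of the $L$ trials have fewer than $i$ steps, as required. ∎

### A.3 The Hidden Fact

*Proof of Lemma 8.* For a tame stack $\alpha$, let $\hat\alpha$ be the result of replacing every argument of $f$ by $0$.

When tame terms are unified, matching two occurrences of $f$ produces an equation between members of $Z\cup\{0\}$. Any set of such equations is solvable, and their variables occur only as arguments of $f$. Hence an equation in $\alpha$ is solvable exactly when the corresponding equation in $\hat\alpha$ is. Solving it preserves tameness and commutes with the passage from $\alpha$ to $\hat\alpha$.

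The clauses of $U$ do not mention $f$, and the three facts are tame. All stacks in the computation are therefore tame. The rules examine terms only by unification. It follows that, under $P_0$, two tame stacks $\alpha$ and $\beta$ with $\hat\alpha=\hat\beta$ have computations of the same shape. In particular, if one fails then so does the other.

Now take a computation of a tame stack under $P_i$, where $i$ is 1 or 2, and use induction on its structure. Each premise has the same result under $P_0$, so only calls to $r$ need attention.

Such a call tries $F_2$ only after $F_1$ has led to failure. The call unifies with both of these facts or with neither. If it unifies with both, the resulting stacks $\alpha_1$ and $\alpha_2$ satisfy $\hat\alpha_1=\hat\alpha_2$. By the induction hypothesis, $\alpha_1$ fails under $P_0$, and hence so does $\alpha_2$. By the induction hypothesis again, $\alpha_2$ cannot have succeeded under $P_i$.

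The branch for $F_2$ thus fails whenever it is reached. Omitting it gives a computation under $P_0$ with the same result. ∎
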